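\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Robust risk management and multi-marginal optimal transport beyond spectral risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the largest risk that a function of $d$ random variables can carry when only their individual laws are known. Ennaji, M\'erigot, Nenna and Pass proved that, for spectral risk measures, this is an optimal transport problem with $d+1$ marginals. We determine which risk measures admit such a reformulation, and how many marginals it requires. An upper semicontinuous risk functional admits one if and only if it is concave under mixtures of distributions. Two additional marginals, both uniform on $[0,1]$, are then enough. One is enough if independent uniform labels are attached to two of the variables. Both counts are sharp: without labels, the only convex risk measures that can be treated with $d+1$ marginals are the spectral ones, and even with labels only the mean can be treated with $d$. Finally, for bounded outputs and Lipschitz convex risk measures that are concave under mixtures, we obtain a Lipschitz surplus function, with a compactly supported auxiliary marginal and labels.
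\end{abstract}

\tableofcontents

\section{Introduction}

The loss of a portfolio, or the overflow of a river, is a function $b(x_1,\dots,x_d)$ of several uncertain quantities. Data often determine the law $\mu_i$ of each $x_i$ while saying little about their dependence. A cautious assessment then takes the largest value of a risk measure $\Risk$ of the output over all joint laws with these marginals; see \cite{Ruschendorf} for an account of such bounds. If $\Risk$ is the mean, this is a multi-marginal optimal transport problem. For other risk measures the objective is generally a nonlinear function of the joint law.

Ghossoub, Hall and Saunders \cite{GHS} developed a duality theory for this problem when $\Risk$ is spectral, that is, an average of quantiles against a nondecreasing weight. Ennaji, M\'erigot, Nenna and Pass \cite[Theorem 18]{EMNP} then removed the nonlinearity. They showed that the problem is an ordinary transport problem with $d+1$ marginals, the additional one being the law of the weight, and they obtained the same conclusion for maximal correlation measures of vector outputs. Cances, M\'erigot and Nenna \cite{CMN} have since allowed unbounded weights and developed a particle method. Bonalli, Bonnet-Weill and Pfeiffer \cite{BBP} represent general law-invariant coherent risk measures by a transport problem in which one marginal ranges over a set of measures. This yields a supremum of transport problems rather than a single one. To our knowledge, these are the furthest extensions available. They give no formulation with fixed marginals for general optimized certainty equivalents, higher moment risk measures or mean-variance functionals.

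Our purpose is to find the exact scope of the equivalence in \cite{EMNP}. Since transport plans can be mixed, a risk measure with a transport formulation must be concave under mixtures of distributions. Our main result, Theorem \ref{thm:main}, shows that for upper semicontinuous functionals this is the only restriction. For every concave $\Risk$, and every output function with values in any Polish space, the worst-case problem is equivalent to a transport problem with the $d+2$ marginals
\begin{equation}\label{eq:plain}
\Leb,\ \Leb,\ \mu_1,\ \dots,\ \mu_d,
\end{equation}
where $\Leb$ is the uniform law on $[0,1]$. It is also equivalent to one with the $d+1$ marginals
\begin{equation}\label{eq:labelled}
\Leb,\ \mu_1\otimes\Leb,\ \mu_2\otimes\Leb,\ \mu_3,\ \dots,\ \mu_d.
\end{equation}
As in \cite{EMNP}, the surplus function does not depend on the $\mu_i$, the optimal values agree, and the worst-case joint laws are exactly the projections of the optimal plans.

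We then show that neither list can be shortened. If the $\mu_i$ are left as they are, a convex risk measure can be treated with one additional marginal only when it is spectral, whatever marginal and surplus one tries (Theorem \ref{thm:spectral}). This is a converse to the theorem of \cite{EMNP}. With no additional marginal, only the mean can be treated, even if labels are attached to all the variables.

The surplus in Theorem \ref{thm:main} can take the value $-\infty$. For concave functions of finitely many bounded moments it can be replaced by an explicit finite one. For Lipschitz convex risk measures of a bounded output it can be taken Lipschitz (Theorem \ref{thm:lip}).

The proofs write a centered random sequence as a sum of two or three sequences with prescribed laws. Decompositions of this type have a long history. Kwapie\'n \cite{Kwapien} and Whitmeyer \cite{Whitmeyer} write a centered variable as a difference of two equally distributed ones, whose law depends on the variable. Mao, Wang and Wang \cite{MWW} describe the sums of three or more uniform variables, and Hua, Song and Tudose \cite{HST} show that a vector dominated in convex order by a standard Gaussian is a sum of three standard Gaussians. We prove the versions we need from scratch. Our theorem is also related in spirit to two universality results. De Loera and Onn \cite{DLO} realize every rational polytope as a three-way transportation polytope, with margins depending on the polytope. Toneian \cite{Toneian} writes parametrized minimization problems as transport problems, encoding the unknown as a difference modulo one of two uniform variables.

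Section \ref{sec:prelim} fixes the setting and defines transport formulations. The equivalence is proved in Section \ref{sec:equiv}, and the lower bounds on the number of marginals in Section \ref{sec:sharp}. Section \ref{sec:lip} treats finite and Lipschitz surplus functions.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\paragraph{Assumptions and notation}
Throughout, $d\ge2$, the spaces $X_1,\dots,X_d$ and $Y$ are Polish, $X=X_1\times\dots\times X_d$, and the output function $b:X\to Y$ is Borel. We write $\Gamma(\mu_1,\dots,\mu_d)$ for the set of couplings of the $\mu_i$, $b_\#\gamma$ for the image of $\gamma$ under $b$, and $F_\mu^{-1}$ for the quantile function of $\mu\in\Prob(\R)$.

To allow unbounded outputs, fix a continuous $\psi:Y\to[1,\infty)$. Let $C_\psi$ be the space of continuous $f$ with $f/\psi$ bounded, and let
\[
\Prob_\psi(Y)=\Big\{\mu\in\Prob(Y):\int\psi\dd\mu<\infty\Big\}.
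\]
This set carries the coarsest topology making $\mu\mapsto\int f\dd\mu$ continuous for all $f\in C_\psi$. The topology is separable and metrizable. It is the weak topology if $\psi$ is bounded, and that of the Wasserstein distance $W_q$ if $Y=\R^n$ and $\psi=1+|y|^q$, $q\geq 1$.

\paragraph{Risk functionals}
\begin{definition}
A \emph{risk functional} is an upper semicontinuous map $\Risk:\Prob_\psi(Y)\to[-\infty,\infty)$. It is \emph{concave} if
\[
\Risk((1-t)\mu+t\mu')\ge(1-t)\Risk(\mu)+t\Risk(\mu')
\]
for all $\mu,\mu'$ and $0<t<1$. For $Y\subseteq\R$, it is \emph{spectral} if it has the form
\[
\Risk_\alpha(\mu)=\int_0^1\alpha(m)F_\mu^{-1}(m)\dd m,
\]
with $\alpha\ge0$ nondecreasing on $(0,1)$ and of integral one.
\end{definition}

Concavity refers to mixtures of laws. It should not be confused with the convexity of a convex risk measure, which refers to averages of random variables. The relation between the two is studied in \cite{AS}.

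\begin{example}\label{ex:list}
Spectral risk measures are concave. Infima of concave functions of finitely many moments are concave too. These include the optimized certainty equivalents $\inf_t\{t+\int\ell(y-t)\dd\mu\}$ of \cite{BT}, the entropic risk $\log\int e^y\dd\mu$, the mean plus a positive multiple of the variance or standard deviation, and the coherent higher moment measure \cite{Krokhmal}
\begin{equation}\label{eq:hm}
\mathcal H(\mu)=\inf_{t\in\R}\big\{t+\kappa\|(y-t)_+\|_{L^2(\mu)}\big\},\qquad\kappa>1.
\end{equation}
Coherence does not imply concavity. Take the maximum of the spectral measures with weights $2\cdot\mathbf 1_{[1/2,1]}$ and $\frac12+2\cdot\mathbf 1_{[3/4,1]}$. At $(1-m)\delta_0+m\delta_1$, for $\frac14\le m\le\frac12$, it equals $\max\{2m,(1+m)/2\}$, which is not concave in $m$.
\end{example}

\subsection{Maximal risk over couplings and its transport formulations}

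Call $\gamma\in\Prob(X)$ \emph{admissible} if $b_\#\gamma\in\Prob_\psi(Y)$. Given marginals all of whose couplings are admissible, we study
\begin{equation}\label{eq:risk}
\sup_{\gamma\in\Gamma(\mu_1,\dots,\mu_d)}\Risk(b_\#\gamma).
\end{equation}
We compare it with multi-marginal transport problems of the form
\begin{equation}\label{eq:mmot}
\sup\Big\{\int s\dd\pi:\ \pi\in\Gamma(\nu_1,\dots,\nu_k,\ \mu_1\otimes\lambda_1,\dots,\mu_d\otimes\lambda_d)\Big\}.
\end{equation}
Here $k\ge0$, the $\nu_j$ and $\lambda_i$ are probability measures on Polish spaces, and the surplus $s$ is a Borel function with values in $[-\infty,\infty)$ on the product of these spaces with $X$. We call the $\nu_j$ \emph{auxiliary marginals}, and the variable with law $\lambda_i$ the \emph{label} of $x_i$. If $\gamma\in\Prob(X)$ has marginals $\mu_i$, let $\Pi(\gamma)$ be the set of plans in \eqref{eq:mmot} under which $x=(x_1,\dots,x_d)$ has law $\gamma$.

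\begin{definition}[Transport formulation]
The data $(\nu_j),(\lambda_i),s$ form a \emph{transport formulation of $(\Risk,b)$ with $d+k$ marginals} if, for every admissible $\gamma\in\Prob(X)$, the positive part of $s$ is integrable under each $\pi\in\Pi(\gamma)$ and
\begin{equation}\label{eq:def}
\Risk(b_\#\gamma)=\sup_{\pi\in\Pi(\gamma)}\int s\dd\pi.
\end{equation}
The formulation is \emph{exact} if this supremum is always attained, and \emph{unlabelled} if each $\lambda_i$ lives on a one-point space.
\end{definition}

In these terms, \cite[Lemmas 16 and 17]{EMNP} say that $\nu_1=\alpha_\#\Leb$ and $s(z,x)=z\,b(x)$ give an exact unlabelled formulation of $(\Risk_\alpha,b)$. The deduction of their Theorem 18 from these lemmas applies to any exact formulation.

\begin{lemma}\label{lem:opt}
For an exact formulation, \eqref{eq:risk} and \eqref{eq:mmot} have the same value. If it is finite, a plan $\pi$ solves \eqref{eq:mmot} if and only if its $x$-marginal $\gamma$ solves \eqref{eq:risk} and $\int s\dd\pi=\Risk(b_\#\gamma)$. Every solution of \eqref{eq:risk} is the $x$-marginal of a solution of \eqref{eq:mmot}.
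\end{lemma}
\begin{proof}
The sets $\Pi(\gamma)$, for $\gamma\in\Gamma(\mu_1,\dots,\mu_d)$, partition the plans in \eqref{eq:mmot}. The maximum of $\int s\dd\pi$ on $\Pi(\gamma)$ is $\Risk(b_\#\gamma)$.
\end{proof}

\section{Equivalence between maximizing concave risk functionals and multi-marginal optimal transport}\label{sec:equiv}

Suppose for a moment that $\Risk(\mu)=\Phi(\int g\dd\mu)$ with $\Phi$ concave. If $Z_j$ are centered random vectors, Jensen's inequality gives
\[
\E\,\Phi\Big(g(b(x))-\sum_jZ_j\Big)\le\Risk(b_\#\gamma),
\]
however they are coupled with $x\sim\gamma$. Equality holds if $\sum_jZ_j=g(b(x))-\E g(b(x))$. The difficulty is to achieve this with laws of the $Z_j$ that do not depend on $\gamma$, and in infinite dimension.

In Lemmas \ref{lem:three} and \ref{lem:two}, $\xi$ is a random element of $\ell^1$, defined on a probability space $(\Omega,\F,\mathbb P)$, such that
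\begin{equation}\label{eq:xi}
\|\xi\|_1\le1,\qquad\E\xi=0.
\end{equation}
Let $\sigma$ be the uniform law on $\{-3,3\}^\N$. Let $\lambda$ be the law on $[-4,4]^\N$ of an i.i.d.\ sequence whose terms are the sum of a fair sign and an independent uniform variable on $[-3,3]$.

\begin{lemma}\label{lem:three}
On an extension of the probability space, $\xi=Z_0+Z_1+Z_2$, where $Z_0$ has law $\sigma$, and each of $Z_1,Z_2$ has law $\lambda$ and is independent of $\F$.
\end{lemma}
\begin{proof}
For a finite $S\subset\N$, put $\xi^S=\prod_{n\in S}\xi_n$. For $|S|\ge2$ and $a,a'\in\{-1,1\}^\N$, put
\[
\chi_S(a,a')=a_{\min S}\prod_{n\in S,\ n>\min S}a'_n,
\]
and define
\[
D_\xi=1+\sum_{2\le|S|<\infty}(-1)^{|S|}(1-|S|)\,\xi^S\chi_S.
\]
We have $\sum_{|S|=k}|\xi^S|\le1/k!$ and $\sum_{k\ge2}(k-1)/k!=1$. So the series converges uniformly and $D_\xi\ge0$. Each $\chi_S$ averages to zero over $a$ alone, and also over $a'$ alone. Thus $D_\xi$ is a probability density with respect to the uniform law of $(a,a')$, and both its marginals are uniform.

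Conditionally on $\F$, draw $(a,a')$ with this density. Each of $a,a'$ is then a sequence of independent fair signs, independent of $\F$. Set
\[
t_n=\xi_n+a_n+a'_n\in[-3,3].
\]
Let $I\subset\N$ have $m$ elements. Under the uniform law of $(a,a')$, the mean of $\chi_S\prod_{n\in I}t_n$ is $\xi^{I\setminus S}$ if $S\subseteq I$, and zero otherwise. Therefore
\[
\E\Big[\prod_{n\in I}t_n\,\Big|\,\F\Big]=\xi^I\sum_{k=0}^m\binom mk(-1)^k(1-k).
\]
The sum is $1$ for $m=1$ and $0$ for $m\ge2$. As $\E\xi=0$, it follows that
\begin{equation}\label{eq:walsh}
\E\prod_{n\in I}t_n=0\qquad\text{for all finite }I\ne\emptyset.
\end{equation}

We now round the $t_n$ by the classical rotation of a uniform variable, which is also used in \cite{Whitmeyer}. Let $U_n$ be i.i.d.\ uniform on $[-3,3]$, independent of $(\F,a,a')$, and put
\[
Z_{0,n}=3\operatorname{sign}(U_n+t_n),\qquad U'_n=U_n+t_n-Z_{0,n}.
\]
Given $(\F,a,a')$, the $U'_n$ are i.i.d.\ uniform on $[-3,3]$, and the $Z_{0,n}$ are independent with means $t_n$. By \eqref{eq:walsh}, every nonempty finite product of distinct $Z_{0,n}$ has mean zero. Hence $Z_0$ has law $\sigma$. Each of $Z_1=-U-a$ and $Z_2=U'-a'$ has conditional law $\lambda$ given $\F$. Finally, $Z_0+Z_1+Z_2=t-a-a'=\xi$.
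\end{proof}

With only two summands, we use a density that dominates all its derivatives.

\begin{lemma}\label{lem:density}
There is an even, strictly positive probability density $p$ on $\R$, with finite fourth moment, which extends to an entire function and satisfies $|p^{(n)}|\le p$ on $\R$ for every $n$.
\end{lemma}
\begin{proof}
The function $h(w)=(\cosh1-\cos w)/(1+w^2)$ is entire. It satisfies
\[
|h(w)|\le C_0e^{|\operatorname{Im}w|}(1+|w|)^{-2}\ \text{ on }\mathbb C,\qquad h(t)\ge\tfrac12(1+|t|)^{-2}\ \text{ on }\R.
\]
Since $1+|t|\le(1+|t+w|)e^{|w|}$, there is $C\ge1$ such that $|h(t+w)|\le Ce^{3|w|}h(t)$ for all $t\in\R$ and $w\in\mathbb C$. For $n\ge1$, Cauchy's estimate on the circle of radius $n$ gives
\[
|(h^3)^{(n)}(t)|\le n!\,n^{-n}C^3e^{9n}h(t)^3\le M^nh(t)^3,\qquad M=C^3e^9.
\]
Take $p(t)$ proportional to $h(t/M)^3$, which is $O(|t|^{-6})$.
\end{proof}

Let $\nu$ be the law on $\R^\N$ of an i.i.d.\ sequence with density $p$.

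\begin{lemma}\label{lem:two}
On an extension of the probability space, $\xi=Z_1+Z_2$, where both $Z_1$ and $Z_2$ have law $\nu$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the separable commutative Banach algebra of real power series $a=\sum_\beta a_\beta T^\beta$ in the variables $T_1,T_2,\dots$, with norm $\|a\|=\sum_\beta|a_\beta|<\infty$. Here $\beta$ runs over the finitely supported multi-indices. For $v\in\ell^1$, the element $v\cdot T=\sum_nv_nT_n$ has norm $\|v\|_1$.

Define a signed measure $\nu[a]$ by
\[
\frac{\mathrm d\nu[a]}{\mathrm d\nu}(z)=\sum_\beta a_\beta\prod_n\frac{p^{(\beta_n)}(z_n)}{p(z_n)}.
\]
By Lemma \ref{lem:density}, each product is bounded by $1$ in absolute value, and its $\nu$-integral is zero unless $\beta=0$. So $a\mapsto\nu[a]$ is linear and bounded in total variation. Moreover, $\nu[a]$ is a probability measure whenever $a_0=1$ and $\|a-1\|\le1$.

We claim that, for $v\in\ell^1$ and bounded continuous $f:\R^\N\to\R$,
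\begin{equation}\label{eq:shift}
\int f(z+v)\dd\nu[a](z)=\int f\dd\nu[e^{-v\cdot T}a].
\end{equation}
If $a$ is a monomial and $v$ is finitely supported, this follows from the Taylor expansions of the finitely many factors $p^{(\beta_n)}(z_n-v_n)$ with $v_n\neq0$. Both sides are linear and bounded in $a$. Both are continuous in $v\in\ell^1$, the left one by dominated convergence. This proves the claim.

Now consider the generating function of the Bernoulli numbers,
\[
B(t)=\frac{t}{1-e^{-t}}=1+\frac t2+\sum_{k\ge1}r_kt^{2k},\qquad|r_k|=\frac{2\zeta(2k)}{(2\pi)^{2k}}.
\]
It satisfies
\begin{equation}\label{eq:B}
e^{-t}B(t)=B(t)-t,\qquad\sum_{k\ge1}|r_k|\le\frac{\pi^2/3}{4\pi^2-1}<\frac1{10}.
\end{equation}
Let $Q=\E B(\xi\cdot T)$, a Bochner integral in $\mathcal A$. By \eqref{eq:xi} and \eqref{eq:B}, $\|Q-1\|\le\frac1{10}$. So $Q$ is invertible and $\|Q^{-1}\|\le\frac{10}9$. The random element
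\[
a=B(\xi\cdot T)\,Q^{-1}
\]
has constant term $1$, and
\[
\|a-1\|\le\|B(\xi\cdot T)-Q\|\,\|Q^{-1}\|\le\Big(\frac12+\frac1{10}+\frac1{10}\Big)\frac{10}9<1.
\]
We may therefore draw $Z$ with conditional law $\nu[a]$ given $\F$. Since $\E a=1$, the law of $Z$ is $\nu$. By \eqref{eq:shift} and \eqref{eq:B}, the conditional law of $Z+\xi$ is
\[
\nu[e^{-\xi\cdot T}a]=\nu\big[a-(\xi\cdot T)Q^{-1}\big].
\]
Its average is again $\nu$, because $\E\xi=0$. As $\nu$ is symmetric, we can take $Z_1=-Z$ and $Z_2=Z+\xi$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Risk$ be a risk functional on $\Prob_\psi(Y)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Risk$ is concave.
\item[(ii)] For all $X_1,\dots,X_d$ and $b$, the pair $(\Risk,b)$ has an exact formulation with the $d+1$ marginals \eqref{eq:labelled}.
\item[(iii)] For all $X_1,\dots,X_d$ and $b$, the pair $(\Risk,b)$ has an exact unlabelled formulation with the $d+2$ marginals \eqref{eq:plain}.
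\item[(iv)] For some $b$ with a Borel right inverse, the pair $(\Risk,b)$ has a transport formulation with some number of marginals.
\end{enumerate}
In (ii) and (iii), the surplus can be taken of the form $c(u,b(x))$, where $u$ collects the uniform variables and $c$ depends only on $\Risk$. If $Y$ is compact, $c$ can be taken upper semicontinuous and bounded above.

In particular, for every concave $\Risk$, the values and solutions of \eqref{eq:risk} and of these two transport problems correspond as in Lemma \ref{lem:opt}.
\end{theorem}
\begin{proof}
Each of (ii) and (iii) implies (iv): take $X_i=Y$ and $b(x)=x_1$.

Assume (iv), and let $\iota$ be the right inverse. Given $\mu,\mu'\in\Prob_\psi(Y)$, put $\gamma=\iota_\#\mu$ and $\gamma'=\iota_\#\mu'$. Then
\[
(1-t)\Pi(\gamma)+t\Pi(\gamma')\subseteq\Pi((1-t)\gamma+t\gamma'),
\]
and (i) follows from \eqref{eq:def}. In the rest of the proof we assume (i).

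\emph{Step 1: coordinates on $\Prob_\psi(Y)$.}
The set $\Prob_\psi(Y)$ is closed and convex in the space of signed measures integrating $\psi$, placed in duality with $C_\psi$. By the Hahn--Banach theorem, $\Risk$ is an infimum of functionals $\mu\mapsto\int f\dd\mu$ with $f\in C_\psi$. Since $\Prob_\psi(Y)$ is second countable, a sequence $f_0,f_1,\dots$ suffices. Put
\[
\Risk_0(\mu)=\Risk(\mu)-\int f_0\dd\mu=\inf_{n\ge0}\int(f_n-f_0)\dd\mu\le0.
\]
This function is Borel for the weak topology.

Choose continuous functions $g_n:Y\to[0,2^{-n}]$, $n\ge1$, whose integrals separate the points of $\Prob(Y)$. Write $g=(g_n)$ and $\bar g(\mu)=\int g\dd\mu$. The map $\bar g:\Prob(Y)\to\R^\N$ is a continuous injection, and $\Prob_\psi(Y)$ is Borel in $\Prob(Y)$. By the Lusin--Souslin theorem, $K=\bar g(\Prob_\psi(Y))$ is Borel and $\bar g^{-1}$ is Borel on $K$. Define
\[
\Phi=\Risk_0\circ\bar g^{-1}\ \text{ on }K,\qquad\Phi=-\infty\ \text{ on }\R^\N\setminus K.
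\]

Let $\mu\in\Prob_\psi(Y)$, and let $V$ be a random sequence with integrable coordinates and $\E V=\bar g(\mu)$. We claim that
\begin{equation}\label{eq:jensen}
\E\Phi(V)\le\Risk_0(\mu).
\end{equation}
As $\Phi\le0$, the left side is $-\infty$ unless $V\in K$ almost surely. In that case $\theta=\bar g^{-1}(V)$ is a random probability measure. Its mean measure has image $\bar g(\mu)$ under $\bar g$, and so equals $\mu$. Consequently, for every $n$,
\[
\E\Phi(V)\le\E\int(f_n-f_0)\dd\theta=\int(f_n-f_0)\dd\mu.
\]
Taking the infimum over $n$ proves \eqref{eq:jensen}.

\emph{Step 2: the two formulations.}
For (ii), take an auxiliary variable $z_0$ with law $\sigma$, and give $x_1,x_2$ labels $z_1,z_2$ with law $\lambda$. For (iii), take two auxiliary variables $z_1,z_2$ with law $\nu$. In both cases set
\begin{equation}\label{eq:surplus}
s=f_0(b(x))+\Phi\Big(g(b(x))-\sum_jz_j\Big).
\end{equation}
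Let $\gamma$ be admissible and put $\mu=b_\#\gamma$. Under any $\pi\in\Pi(\gamma)$, the function $s$ is bounded above by the integrable function $f_0\circ b$, and the $z_j$ have centered integrable coordinates. So \eqref{eq:jensen} gives $\int s\dd\pi\le\Risk(\mu)$.

Conversely, let $x$ have law $\gamma$. The sequence $\xi=g(b(x))-\bar g(\mu)$ is centered and $|\xi_n|\le2^{-n}$, so \eqref{eq:xi} holds. Write $\xi=\sum_jZ_j$, using Lemma \ref{lem:three} for (ii) and Lemma \ref{lem:two} for (iii). In the first case, $(x_i,Z_i)$ has law $\mu_i\otimes\lambda$ for $i=1,2$. In both cases, then, the joint law $\pi$ of $x$ and the $Z_j$ belongs to $\Pi(\gamma)$. Under $\pi$, the argument of $\Phi$ in \eqref{eq:surplus} is almost surely $\bar g(\mu)$. Hence $\int s\dd\pi=\Risk(\mu)$.

\emph{Step 3: uniform variables.}
Each of $\sigma,\lambda,\nu$ has the form $\rho^{\otimes\N}$ with $\rho\in\Prob(\R)$. Distribute the binary digits of $u\in[0,1]$ among infinitely many infinite subsequences. This gives independent uniform variables, each continuous at every nondyadic $u$. Apply $F_\rho^{-1}$ to each of them, with arbitrary finite values at $0$ and $1$. Since $F_\rho^{-1}$ has countably many discontinuities at most, we obtain a Borel map $\tau:[0,1]\to\R^\N$ that is continuous at almost every point and satisfies $\tau_\#\Leb=\rho^{\otimes\N}$.

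Substitute $z_j=\tau_j(u_j)$ in \eqref{eq:surplus}, with $\tau_j$ the map for the law of $z_j$, and call the result $c(u,b(x))$. A plan in the variables $u_j$ is pushed forward to a plan in the variables $z_j$ with the same surplus and $x$-marginal. Conversely, given a plan in the $z_j$, draw each $u_j$ from the conditional law of $\Leb$ given $\tau_j=z_j$, using fresh randomness. This preserves the independence of each label from its variable. Thus (ii) and (iii) hold.

If $Y$ is compact, $\bar g$ is a homeomorphism onto the compact set $K$, so $\Phi$ is upper semicontinuous. Then $c\le\max f_0$, and $c$ is upper semicontinuous at every $(u,y)$ such that each $\tau_j$ is continuous at $u_j$. Replacing $c$ by its upper semicontinuous envelope therefore changes none of the integrals.
\end{proof}

\begin{remark}[Partial information on the dependence]
The value $-\infty$ allows us to impose constraints. Let $X$ and $Y$ be compact, $b$ continuous, $\Risk$ concave, and $\mathcal C\subseteq\Prob(X)$ closed and convex. The functional equal to $\Risk(b_\#\gamma)$ on $\mathcal C$ and to $-\infty$ elsewhere is a concave risk functional on $\Prob(X)$. Theorem \ref{thm:main} applies to it, with the identity as output function. So any family of continuous moment constraints, or a martingale constraint, can be added to \eqref{eq:risk} without increasing the number of marginals.
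\end{remark}

\section{The minimal number of marginals}\label{sec:sharp}

In this section $Y$ is $\R$ or a nondegenerate compact interval, and $\psi=1+|y|^q$ with $1\le q<\infty$. We write $\mu\le_{\rm icx}\mu'$ if $\int f\dd\mu\le\int f\dd\mu'$ for all nondecreasing convex $f$. We assume that
\begin{equation}\label{eq:H}
\begin{gathered}
\Risk\text{ is real-valued, continuous and nondecreasing for }\le_{\rm icx},\\
\text{and }\Risk(\delta_y)=y\text{ for all }y\in Y.
\end{gathered}
\end{equation}
Every real-valued, law-invariant convex risk measure on an atomless $L^q$ that vanishes at $0$ satisfies \eqref{eq:H}; see \cite{RS} for continuity and \cite{BM} for monotonicity.

\begin{proposition}\label{prop:mean}
Assume \eqref{eq:H}, and suppose that $b$ has a right inverse $\iota$ whose $d$ components are all injective. Then $(\Risk,b)$ has a formulation with $d$ marginals if and only if $\Risk$ is the mean.
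\end{proposition}
\begin{proof}
For the mean, take $s=b$. Conversely, let $\mu$ have finite support. Under $\iota_\#\mu$, each $x_i$ determines $x$. So $\Pi(\iota_\#\mu)$ consists exactly of the measures $\sum_y\mu(\{y\})\,\delta_{\iota(y)}\otimes\pi_y$, with $\pi_y\in\Gamma(\lambda_1,\dots,\lambda_d)$ arbitrary. Optimizing each $\pi_y$ separately in \eqref{eq:def} gives $\Risk(\mu)=\sum_y\mu(\{y\})\Risk(\delta_y)=\int y\dd\mu$. Continuity extends this to all $\mu$.
\end{proof}

In the next theorem, no structure is imposed on the auxiliary marginal or on the surplus.

\begin{theorem}\label{thm:spectral}
Assume \eqref{eq:H}, and suppose that $b$ maps $X$ onto $Y$. Then $(\Risk,b)$ has an unlabelled formulation with $d+1$ marginals if and only if $\Risk$ is spectral.
\end{theorem}
\begin{proof}
Sufficiency is the construction of \cite{EMNP}: take $\nu_1=\alpha_\#\Leb$ and $s=z\,b(x)$, and apply the Hardy--Littlewood rearrangement inequality. Boundedness of $\alpha$ is not needed, since $\int s_+\dd\pi\le\int_0^1\alpha\,(F^{-1}_{b_\#\gamma})_+\dd m$, which is finite because $\Risk$ is real-valued.

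For necessity, let $\eta$ be the auxiliary marginal. Choose a point $\iota(y)\in b^{-1}(y)$ for each $y$, and put $c_y(z)=s(z,\iota(y))$. For finitely supported $\mu$, \eqref{eq:def} reads
\begin{equation}\label{eq:one}
\Risk(\mu)=\sup_{\pi\in\Gamma(\eta,\mu)}\int c_y(z)\dd\pi(z,y).
\end{equation}
Taking $\mu=\delta_y$ shows that $c_y\in L^1(\eta)$ and $\int c_y\dd\eta=y$.

For finite $S\subset Y$ and $t\in\R$, we have the expected maximum formula familiar from discrete choice theory \cite{Galichon}:
\begin{equation}\label{eq:conj}
\sup_{\mu\in\Prob(S)}\Big\{\Risk(\mu)-t\int y\dd\mu\Big\}=\int\max_{y\in S}\,(c_y-ty)\dd\eta.
\end{equation}
Indeed, by \eqref{eq:one} the left side is a supremum over all plans with first marginal $\eta$ and second marginal carried by $S$. We may thus choose the best $y\in S$ for each $z$.

Fix $y_-<y_+$ in $Y$ and $y=(1-r)y_-+ry_+$ with $0<r<1$. Splitting the mass at $y$ between $y_-$ and $y_+$ in proportions $1-r$ and $r$ preserves the mean and does not decrease $\Risk$. So \eqref{eq:conj} has the same value for $S=\{y_-,y,y_+\}$ as for $S=\{y_-,y_+\}$. It follows that
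\[
c_y-ty\le\max\{c_{y_-}-ty_-,\ c_{y_+}-ty_+\}\qquad\eta\text{-a.e.}
\]
Outside a single null set this holds for all rational $t$, hence for all real $t$. At each remaining $z$, choose $t=(c_{y_+}(z)-c_{y_-}(z))/(y_+-y_-)$, which makes the two terms on the right equal. We obtain
\begin{equation}\label{eq:convex}
c_y\le(1-r)c_{y_-}+rc_{y_+}\qquad\eta\text{-a.e.}
\end{equation}
Both sides have integral $y$, so equality holds almost everywhere.

Define $A,A'\in L^1(\eta)$ by requiring $c_y=Ay+A'$ at two fixed points of $Y$. The equality just proved shows that, for each $y\in Y$, $c_y=Ay+A'$ almost everywhere. Also $\int A\dd\eta=1$ and $\int A'\dd\eta=0$. Let $\alpha$ be the quantile function of $A_\#\eta$. By \eqref{eq:one} and the rearrangement inequality,
\begin{equation}\label{eq:spec}
\Risk(\mu)=\sup_{\pi\in\Gamma(\eta,\mu)}\int A(z)\,y\dd\pi=\int_0^1\alpha F_\mu^{-1}\dd m
\end{equation}
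for every finitely supported $\mu$.

For $\mu=m\delta_{y_-}+(1-m)\delta_{y_+}$, monotonicity gives $\Risk(\mu)\le y_+$, that is, $\int_0^m\alpha\ge0$. This holds for every $m$ and $\alpha$ is nondecreasing, so $\alpha\ge0$.

It remains to extend $\Risk=\Risk_\alpha$ to all $\mu$. For bounded support, approximate $F_\mu^{-1}$ uniformly by step functions. In general, truncate $F^{-1}_\mu$ to $[-n,n']$, and let first $n'$ and then $n$ tend to infinity. The values of $\Risk$ converge by continuity, and those of $\Risk_\alpha$ by monotone convergence.
\end{proof}

The portfolio loss $b=x_1+\dots+x_d$ has the right inverse $y\mapsto(y/d,\dots,y/d)$. Theorem \ref{thm:main}, Proposition \ref{prop:mean} and Theorem \ref{thm:spectral} therefore give a complete classification.

\begin{corollary}
Assume \eqref{eq:H}, with $X_i=Y=\R$ and $b=x_1+\dots+x_d$. The least number of marginals in a transport formulation of $(\Risk,b)$ is as follows.
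\begin{center}
\begin{tabular}{l|c|c}
$\Risk$ & without labels & labels allowed\\\hline
the mean & $d$ & $d$\\
spectral, not the mean & $d+1$ & $d+1$\\
concave, not spectral & $d+2$ & $d+1$\\
not concave & no formulation & no formulation
\end{tabular}
\end{center}
\end{corollary}

\begin{example}
The coherent risk measure $\mathcal H$ in \eqref{eq:hm}, with $q=2$, belongs to the third row. Suppose that $\mathcal H=\Risk_\alpha$. Taking $t=0$ in \eqref{eq:hm} gives $\int\alpha\beta\le\kappa\|\beta\|_2$ for all nondecreasing $\beta\ge0$ in $L^2(0,1)$. The choice $\beta=\min(\alpha,n)$, with $n\to\infty$, shows that $\|\alpha\|_2\le\kappa$. If moreover $\int\beta=1$ and $\|\beta\|_2=\kappa$, then for all $t$
\[
t+\kappa\|(\beta-t)_+\|_2\ge t+\int\beta(\beta-t)=\kappa^2.
\]
So $\int\alpha\beta\ge\kappa^2$, which forces $\beta=\alpha$. This is impossible, since there is more than one such $\beta$.
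\end{example}

\begin{remark}
A strictly increasing function of $\Risk$ has the same maximizers and may be simpler: the exponential of the entropic risk is linear. For coherent risk measures, this does not avoid Theorem \ref{thm:spectral}. Let $Y=\R$, let $b$ be onto, and let $\Risk$ be coherent and satisfy \eqref{eq:H}. Suppose that $\varphi\circ\Risk$ has an unlabelled formulation with $d+1$ marginals, where $\varphi:\R\to\R$ is strictly increasing. Then $\Risk$ is spectral.

Indeed, the proof of \eqref{eq:convex} is unchanged, and $\int c_y\dd\eta=\varphi(y)$. So $\varphi$ is convex, and there is a point $y_0$ at which it has a positive derivative. The quotients $(c_{y_0+h}-c_{y_0})/h$ are nondecreasing in $h$ as elements of $L^1(\eta)$, and their integrals tend to $\varphi'(y_0)$ as $h\to0$ from either side. Hence they converge in $L^1(\eta)$ to a limit $\varphi'(y_0)A$ with $\int A\dd\eta=1$. For $h>0$, the image of a finitely supported $\mu$ under $y\mapsto y_0+hy$ has risk $y_0+h\Risk(\mu)$. Apply \eqref{eq:one} for $\varphi\circ\Risk$ to this image and differentiate at $h=0^+$. This gives \eqref{eq:spec}, and the proof ends as before.
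\end{remark}

\section{Explicit and Lipschitz surplus functions}\label{sec:lip}

When only finitely many moments matter, the construction is finite dimensional and the surplus is finite.

\begin{example}
Let $\Risk(\mu)=\phi(\int g\dd\mu)$, where $\phi:\R^m\to\R$ is concave and $g:Y\to\R^m$ is continuous and bounded. After rescaling, $g(Y)$ has $\ell^1$-diameter at most one. Step 2 of the proof of Theorem \ref{thm:main}, with the ordinary Jensen inequality, shows that
\[
s=\phi\Big(g(b(x))-\sum_jz_j\Big),\qquad z_j\in\R^m,
\]
gives exact formulations of both types. The laws of the $z_j$ are the projections of $\sigma,\lambda,\nu$ onto the first $m$ coordinates.

If $\phi$ is strictly concave, a plan is optimal if and only if its $x$-marginal solves \eqref{eq:risk} and $g(b(x))-\sum_jz_j$ is almost surely constant. This condition takes the place of the monotonicity condition in \cite[Theorem 18]{EMNP}.

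Terms that are linear in $\mu$ can be added directly to $s$. For instance, if $0\le b\le1$, the mean plus $\kappa$ times the variance, $\kappa>0$, corresponds to the surplus $b+\kappa b^2-\kappa(b-\sum_jz_j)^2$ with scalar $z_j$.
\end{example}

A general convex risk measure depends on infinitely many moments. For outputs in $[0,1]$ we use the stop-loss payoffs, and set
\[
G(y)=\big(t\mapsto(y-t)_+\big)\in C([0,1]),\qquad\bar G(\mu)=\int G\dd\mu.
\]

\begin{lemma}\label{lem:stoploss}
Let $\Risk:\Prob([0,1])\to\R$ be nondecreasing for $\le_{\rm icx}$ and $L$-Lipschitz for $W_1$. Then $|\Risk(\mu)-\Risk(\mu')|\le L\|\bar G(\mu)-\bar G(\mu')\|_\infty$.
\end{lemma}
\begin{proof}
Put $I_\mu(u)=\int_u^1F_\mu^{-1}\dd m$. We use two standard facts \cite{FS}. First, $I_\mu(u)=\min_{t\in[0,1]}\{(1-u)t+\bar G(\mu)(t)\}$. Second, $\mu\le_{\rm icx}\mu'$ if and only if $I_\mu\le I_{\mu'}$.

Let $\delta=\|\bar G(\mu)-\bar G(\mu')\|_\infty$. The first fact gives $I_\mu(u)\le\min\{I_{\mu'}(u)+\delta,\,1-u\}$. Let $u_0$ be the least $u\in[0,1]$ with $\int_u^1(1-F_{\mu'}^{-1})\dd m\le\delta$. Let $\mu''$ have quantile function $F_{\mu'}^{-1}$ on $(0,u_0]$ and $1$ on $(u_0,1)$. Then $W_1(\mu',\mu'')\le\delta$. Moreover, $I_{\mu''}(u)$ equals $I_{\mu'}(u)+\delta$ for $u<u_0$, and $1-u$ for $u\ge u_0$. Hence $\mu\le_{\rm icx}\mu''$, and
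\[
\Risk(\mu)\le\Risk(\mu'')\le\Risk(\mu')+L\delta.
\]
Exchanging $\mu$ and $\mu'$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lip}
There are probability measures $\tilde\sigma,\tilde\lambda,\tilde\nu$ on $C([0,1])$, the first two compactly supported and the third with finite first moment, with the following property. Let $\Risk:\Prob([0,1])\to\R$ be concave, nondecreasing for $\le_{\rm icx}$ and $L$-Lipschitz for $W_1$. Then
\[
\Psi(v)=\sup_{\mu\in\Prob([0,1])}\big\{\Risk(\mu)-L\|v-\bar G(\mu)\|_\infty\big\}
\]
is finite and $L$-Lipschitz on $C([0,1])$. For every Borel $b:X\to[0,1]$, the surplus
\[
s=\Psi\Big(G(b(x))-\sum_jz_j\Big)
\]
gives an exact formulation of $(\Risk,b)$ with either list of marginals
\[
\tilde\sigma,\ \mu_1\otimes\tilde\lambda,\ \mu_2\otimes\tilde\lambda,\ \mu_3,\dots,\mu_d
\qquad\text{or}\qquad
\tilde\nu,\ \tilde\nu,\ \mu_1,\dots,\mu_d.
\]
Here the $z_j$ are the auxiliary variables and labels. If $b$ is Lipschitz, so is $s$.
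\end{theorem}
\begin{proof}
The expression in braces is bounded above, $L$-Lipschitz in $v$, and jointly concave in $(v,\mu)$. So $\Psi$ is finite, $L$-Lipschitz and concave. By Lemma \ref{lem:stoploss}, $\Psi(\bar G(\mu))=\Risk(\mu)$.

We next factor $G$ through $\ell^1$. For $n\ge0$ and $0\le k<2^n$, let $\Lambda_{nk}$ be the tent function of height one on $[k2^{-n},(k+1)2^{-n}]$. The Faber--Schauder expansion of $G(y)$ is
\[
(y-t)_+=y(1-t)-\sum_{n,k}2^{-n-2}\Lambda_{nk}(y)\Lambda_{nk}(t).
\]
Index sequences by a symbol $*$ and the pairs $(n,k)$. Define
\[
g_*(y)=y/4,\qquad g_{nk}(y)=-2^{-n/2-4}\Lambda_{nk}(y),
\]
and, with the scaling of the L\'evy--Ciesielski construction of Brownian motion,
\[
(Jz)(t)=4z_*(1-t)+4\sum_{n\ge0}2^{-n/2}\sum_kz_{nk}\Lambda_{nk}(t).
\]
At each point, at most one tent of each level is nonzero. Hence
\[
\|g(y)\|_1\le\frac14+\frac1{16}\sum_{n\ge0}2^{-n/2}<\frac12,
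\]
and $J$ is a Borel linear map into $C([0,1])$, with $\|Jz\|_\infty\le4N(z)$, on the subspace where
\[
N(z):=|z_*|+\sum_{n\ge0}2^{-n/2}\max_k|z_{nk}|<\infty.
\]
This subspace contains all bounded sequences. The map $J$ is bounded on $\ell^1$, and $Jg(y)=G(y)$.

The series defining $J$ converges uniformly on the compact cube $[-4,4]^\N$, so $J$ is continuous there. Thus $\tilde\sigma=J_\#\sigma$ and $\tilde\lambda=J_\#\lambda$ have compact support. If $m_4$ is the fourth moment of $p$, then $\int\max_k|z_{nk}|\dd\nu\le(2^nm_4)^{1/4}$, and so $\int N\dd\nu<\infty$. Thus $\tilde\nu=J_\#\nu$ is well defined and has finite first moment. All three measures are symmetric, hence centered.

Let $\gamma\in\Prob(X)$ and $\mu=b_\#\gamma$. Under any $\pi\in\Pi(\gamma)$ the surplus is integrable, and Jensen's inequality in $C([0,1])$ gives
\[
\int s\dd\pi\le\Psi(\bar G(\mu))=\Risk(\mu).
\]
For $x\sim\gamma$, the sequence $\xi=g(b(x))-\int g\dd\mu$ satisfies \eqref{eq:xi}. Decompose it by Lemma \ref{lem:three} or Lemma \ref{lem:two}, and apply $J$. We get $\sum_jJZ_j=G(b(x))-\bar G(\mu)$. The joint law of $x$ and the $JZ_j$ therefore belongs to $\Pi(\gamma)$ and achieves equality. The last assertion holds because $G$ is $1$-Lipschitz.
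\end{proof}

Theorem \ref{thm:lip} covers the spectral risk measures with bounded weight considered in \cite{EMNP}. It also covers the entropic risk, and every finite optimized certainty equivalent whose function $\ell$ is convex, nondecreasing and Lipschitz. When the $X_i$ are compact and $b$ is continuous, each of these worst-case problems is thus a $(d+1)$-marginal transport problem on compact spaces with a continuous surplus. We do not know whether the unlabelled formulation with $d+2$ marginals can also be realized on compact spaces with a continuous surplus.

\begin{thebibliography}{99}
\bibitem{AS} B. Acciaio and G. Svindland. Are law-invariant risk functions concave on distributions? \emph{Depend. Model.}, 1:54--64, 2013.
\bibitem{BM} N. B\"auerle and A. M\"uller. Stochastic orders and risk measures: consistency and bounds. \emph{Insurance Math. Econom.}, 38:132--148, 2006.
\bibitem{BT} A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance}, 17:449--476, 2007.
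\bibitem{BBP} R. Bonalli, B. Bonnet-Weill and L. Pfeiffer. A characterization of law-invariant and coherent risk measures through optimal transport. arXiv:2512.19157, 2025.
\bibitem{CMN} A. Cances, Q. M\'erigot and L. Nenna. Particle method for a nonlinear multimarginal optimal transport problem. arXiv:2603.25584, 2026.
\bibitem{DLO} J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.}, 17:806--821, 2006.
\bibitem{EMNP} H. Ennaji, Q. M\'erigot, L. Nenna and B. Pass. Robust risk management via multi-marginal optimal transport. arXiv:2211.07694, 2022. Statement numbers refer to the November 2022 version.
\bibitem{FS} H. F\"ollmer and A. Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, fourth edition, 2016.
\bibitem{Galichon} A. Galichon. \emph{Optimal Transport Methods in Economics}. Princeton University Press, 2016.
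\bibitem{GHS} M. Ghossoub, J. Hall and D. Saunders. Maximum spectral measures of risk with given risk factor marginal distributions. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem{HST} D. M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.
\bibitem{Krokhmal} P. Krokhmal. Higher moment coherent risk measures. \emph{Quant. Finance}, 7:373--387, 2007.
\bibitem{Kwapien} S. Kwapie\'n. Linear functionals invariant under measure preserving transformations. \emph{Math. Nachr.}, 119:175--179, 1984.
\bibitem{MWW} T. Mao, B. Wang and R. Wang. Sums of standard uniform random variables. \emph{J. Appl. Probab.}, 56:918--936, 2019.
\bibitem{Ruschendorf} L. R\"uschendorf. \emph{Mathematical Risk Analysis}. Springer, 2013.
\bibitem{RS} A. Ruszczy\'nski and A. Shapiro. Optimization of convex risk functions. \emph{Math. Oper. Res.}, 31:433--452, 2006.
\bibitem{Toneian} D. Toneian. Measurable universality and selection in optimal transport. arXiv:2611.37551, 2026.
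\bibitem{Whitmeyer} M. Whitmeyer. By law, every zero-mean risk is the difference of two equally distributed risks. arXiv:2607.05460, 2026.
\end{thebibliography}

\end{document}
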